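# Exact Rates for Stochastic Gradient Descent under Neural Tangent Kernel Regime on Domains with Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for wide neural networks are proved under a source condition, which ties the target function to the neural tangent kernel (NTK). We determine which source condition a smooth target actually satisfies when the inputs occupy only part of the sphere $\mathbb S^{d-1}$. Let the inputs have a density bounded above and below on a Lipschitz domain inside a hemisphere. For every smooth target outside a proper closed subspace, the best error of a wide two-layer ReLU network after $T$ steps of stochastic gradient descent is $\Theta(T^{-(d+1)/(2d)})$. Averaged stochastic gradient descent attains this rate, and no stable schedule of learning rates, weight decay and averaging improves it, even for analytic targets. We characterize the exceptional targets, find the exact rate for densities that vanish at the boundary, and prove a lower bound with no regularity of the support. Finally, we show that training both layers can be polynomially slower than training either layer alone.

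## 1 Introduction

A sufficiently wide network trained by a gradient method behaves like a kernel method with the NTK (Jacot et al., 2018). Nitanda & Suzuki (2021) used this to show that averaged stochastic gradient descent (ASGD) on a two-layer network has error $O(T^{-2r\beta/(2r\beta+1)})$ after $T$ examples. Here $\beta$ is the decay rate of the eigenvalues of the integral operator $\Sigma$ of the NTK, and $r\in[1/2,1]$ is the exponent in the *source condition*
$$g_\rho\in\Sigma^r(L_2(\rho_X)).$$
Later work reduced the required width (Nguyen & Mücke, 2023; Cao et al., 2024) and treated general domains and deep networks (Li et al., 2024; Zhou et al., 2026a,b). In these results $r$ is an assumption.

For uniform inputs on the whole sphere and a ReLU network with biases, the source condition is Sobolev smoothness. Every $C^\infty$ target then has $r=1$, and the resulting rate $T^{-2d/(3d-1)}$ is faster than $T^{-2/3}$ in every dimension. Nitanda & Suzuki also compared layers in experiments on the full circle. Targets built from the kernel of one layer remained easy for the full NTK, which suggests that training both layers is a safe choice.

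**Motivation.** Inputs rarely fill the sphere. Normalized nonnegative vectors lie in an open hemisphere, and so do bounded vectors normalized after a constant coordinate is appended. The eigenfunctions of $\Sigma$ are then unknown, the operators of the two layers need not commute, and the source condition cannot be checked. This leads to the following question.

> *Which source exponent does a smooth target have, and how fast does stochastic gradient descent actually learn it?*

We answer this question target by target. The answer is set by the boundary of the support.

### 1.1 Contributions

For a density bounded above and below on a Lipschitz domain, Theorem 1 gives the following for every smooth target outside a proper closed subspace.

| Trained layers | Source condition holds iff | Error under the best schedule |
|---|---|---|
| both, or input only | $r<\frac12+\frac1{2d}$ | $\Theta(T^{-(d+1)/(2d)})$ |
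| output only | $r<\frac12+\frac1{2d+4}$ | $\Theta(T^{-(d+3)/(2d+2)})$ |

Thus the gain over $T^{-1/2}$ is of order $1/d$ in the exponent, however smooth the target is. Almost every single-neuron teacher has these rates (Corollary 1). Minimax optimality over Sobolev balls extends half a derivative beyond the reproducing kernel Hilbert space (RKHS) and then stops (Corollary 2). The lower bounds persist, for infinitely many $T$, with no regularity of the support (Theorem 2).

Freezing the hidden layer is therefore polynomially better for generic smooth targets. Moreover, every such domain carries smooth targets for which training both layers is polynomially worse than training either one (Theorem 3).

### 1.2 Technical Challenge

The classical way to find a source exponent is to write $\Sigma^{-1}$ as a differential operator and read off its boundary conditions. Here $\Sigma^{-1}$ is nonlocal, its order is odd when $d$ is odd, the domain may have corners, and the density is only measurable. For a lower bound we must also show that the obstruction at the boundary is nonzero on every domain.

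We avoid boundary conditions altogether. We move the domain by a flow and differentiate the RKHS norm of the target.

**Proposition 1 (Informal).** *Removing a strip of width $h$ along the boundary lowers the squared RKHS norm of a smooth function $g$ by about $hQ(g)$, where $Q$ is a nonnegative quadratic form. This form is never identically zero. It controls the spectral tail of $g$ from both sides.*

Nonnegativity allows the Cauchy–Schwarz inequality, which gives the upper bound. If $Q$ were zero, the flow could not carry a function out of the domain. This is why the lower bound holds on every domain.

### 1.3 Additional Related Work

The closest precedents are in spline theory. Rice & Rosenblatt (1983) and Utreras (1988) showed that boundary conditions limit the rates of one-dimensional smoothing splines. Johnson (1998, 2004) found a gain of exactly half a derivative for surface spline interpolation, with a lower bound on the ball and an upper bound on smooth domains. Karvonen et al. (2025) relate source conditions to boundary conditions for more general kernels. The half derivative is thus familiar. To our knowledge, the new points are the treatment of the NTK on rough supports, the characterization of the exceptional targets, and the consequences for schedules and layers.

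Velikanov & Yarotsky (2021) derived NTK loss exponents for indicator functions and Gaussian process targets. The saturation of ridge regression at $r=1$ (Li et al., 2023) is a different effect. That saturation belongs to the algorithm, and tail averaging avoids it (Mücke et al., 2019).

Differentiating an energy with respect to the domain goes back to Hadamard. Our regularity estimate is a variant of the method of Savaré (1998), which Borthagaray & Nochetto (2023) extended to the fractional Laplacian. The proof of Theorem 2 is modeled on the vanishing-flux argument of Constantin et al. (1994).

## 2 Preliminary

Let $d\ge2$ and $D=d-1$. Let $\rho$ be a distribution on $\mathbb S^{d-1}\times[-1,1]$, with marginal $\rho_X$, support $\mathcal X=\operatorname{supp}\rho_X$, and target $g_\rho(x)=\mathbb E[Y|X=x]$. The norm of $L_2(\rho_X)$ is $\|\cdot\|_\rho$. Constants in $\lesssim$ and $\asymp$ never depend on $T$, the width, or the schedule.

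**Two-layer neural networks.** With $\sigma(z)=\max\{z,0\}$, $\sigma'(z)=\mathbf 1\{z>0\}$ and $\gamma\in[0,1]$, let
$$g_\Theta(x)=\frac1{\sqrt M}\sum_{j=1}^Ma_j\sigma(b_j^\top x+\gamma c_j).$$

**Symmetric initialization.** The width $M$ is even. For $j\le M/2$, the vectors $b_j=b_{j+M/2}$ are independent and uniform on the sphere, and $a_j=-a_{j+M/2}=1$. All $c_j$ are zero. Hence $g_{\Theta^{(0)}}=0$.

**Averaged stochastic gradient descent.** We train the output layer $a$, the input layer $(b,c)$, or both. Given independent examples $(x_t,y_t)\sim\rho$, the trained parameters follow
$$\Theta^{(t+1)}=\Theta^{(t)}-\eta_t\big(g_{\Theta^{(t)}}(x_t)-y_t\big)\nabla g_{\Theta^{(t)}}(x_t)-\eta_t\lambda_t(\Theta^{(t)}-\Theta^{(0)}).$$
The output is $\overline\Theta=\sum_{t=0}^T\alpha_t\Theta^{(t)}$. A *schedule* is a deterministic choice of $\eta_t,\lambda_t,\alpha_t\ge0$ with $\eta_t(2+\lambda_t)\le1$ and $\sum_t\alpha_t=1$. It may depend on $T$ and on $\rho$. We write ASGD$(\lambda)$ for the algorithm of Nitanda & Suzuki: a fixed $\eta_t=\eta\in(0,1/4]$, $\lambda_t=\lambda$, and uniform averaging.

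The best attainable error of a wide network is
$$\mathcal R_T=\lim_{M\to\infty}\ \inf_{\text{schedules}}\mathbb E\big[\|g_{\overline\Theta}-g_\rho\|_\rho^2\,\big|\,\Theta^{(0)}\big].$$
The limit exists almost surely and is deterministic (Proposition A). So for each $T$, our bounds hold with high probability at all sufficiently large widths.

**Neural tangent kernels.** With $\theta=\arccos x^\top x'$, the kernels of the three choices are
$$k_a=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi d},\qquad k_b=\frac{(\cos\theta+\gamma^2)(\pi-\theta)}{2\pi},\qquad k_{ab}=k_a+k_b.$$
Let $k$ be any of them, and note that $k(x,x)\le2$. Put $m=3$ for $k_a$ and $m=1$ otherwise. Set
$$s=(D+m)/2,\qquad\beta=2s/D.$$
Thus $s=d/2+1$ for the output layer and $s=d/2$ otherwise. In all cases $s\ge1$.

**Function spaces and integral operators.** We assume throughout that $\mathcal X$ lies in an open hemisphere. We identify this hemisphere with the open unit ball $U\subset\mathbb R^D$ by stereographic projection. Fix a closed centered ball $\mathbb B\subset U$ with $\mathcal X$ in its interior. Write $H^\alpha$ for the Sobolev space on $\mathbb B$, with norm $\|\cdot\|_\alpha$, and $C^\infty$ for $C^\infty(\mathbb B)$.

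Let $\mathcal H$ be the RKHS of $k$ on $\mathbb B$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. It equals $H^s$ with an equivalent norm (Lemma A). Put $K_u=k(u,\cdot)$ and $\Sigma f=\int f(u)K_u\,d\rho_X(u)$. For $E\subset\mathbb B$, let $\mathcal H_E$ be the closed span of $\{K_u:u\in E\}$, and let $\Pi_E$ be the orthogonal projection onto it. Then $\|\Pi_Eg\|$ is the smallest RKHS norm of a function that agrees with $g$ on $E$. We write $\Pi=\Pi_{\mathcal X}$.

## 3 Main Results: Exact Convergence Rates

**Assumption 1.**

- **(A1)** $\operatorname{Var}(Y|X)\ge v_0>0$ almost surely.
- **(A2)** $\rho_X$ has a bounded density $p$, which is bounded away from zero on some nonempty open set.
- **(A3)** $\mathcal X$ is the closure of a Lipschitz domain $\Omega$, and $p\asymp\operatorname{dist}(\cdot,\partial\Omega)^\kappa$ on $\Omega$ for some $\kappa\ge0$.

**Remark.** (A1) is used only for lower bounds. Any bounded target can be rescaled so that labels $\pm1$ satisfy it. (A2) holds for every continuous density. (A3) implies (A2), and $\kappa=0$ means that $p$ is bounded above and below.

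### 3.1 Exact Rate on Lipschitz Domains

Let $\Omega_h=\{u\in\Omega:\operatorname{dist}(u,\partial\Omega)>h\}$. Define the exceptional targets and two exponents by
$$\mathcal N=\big\{g\in H^{s+1}:\ \|\Pi g\|^2-\|\Pi_{\Omega_h}g\|^2=o(h)\text{ as }h\to0\big\},$$
$$r_*=\frac12+\frac1{2(2s+\kappa)},\qquad\zeta=\frac{2r_*\beta}{2r_*\beta+1}.$$

**Theorem 1.** *Suppose (A1)–(A3) hold.*

1. *$\mathcal N$ is a closed linear subspace of $H^{s+1}$ that does not contain $C^\infty$.*
2. *If $g_\rho\in H^{s+1}\setminus\mathcal N$, the source condition holds if and only if $r<r_*$, and*
$$\mathcal R_T\asymp T^{-\zeta}.$$
*The rate is attained by ASGD$(\lambda)$ with $\lambda=T^{-\beta/(2r_*\beta+1)}$.*
3. *If $g_\rho\in\mathcal N$, then $\mathcal R_T=o(T^{-\zeta})$.*

**Remark.** For $\kappa=0$ we have $\zeta=(2s+1)/(2s+1+D)$, which gives the table in Section 1.1. A density that fades out gradually makes the rate worse, since $r_*\to1/2$ as $\kappa\to\infty$. The lower bound also holds for ridge regression and full-batch gradient descent with the same kernel (Appendix H).

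The next corollary shows that simple targets are not exceptional.

**Corollary 1.** *(i) Under (A3), the function $x\mapsto\tanh(w^\top x+c)$ lies outside $\mathcal N$ for almost every $(w,c)\in\mathbb R^{d+1}$.*

*(ii) Let $g\ne0$ be real analytic on the hemisphere, for example constant or linear in $x$. Then $g\notin\mathcal N$ on the cap $\Omega=\{|u|<\varrho\}$ for all but countably many $\varrho\in(0,1)$.*

### 3.2 The Range of Minimax Optimality

The minimax rate over a ball of $H^\alpha$ is $T^{-2\alpha/(2\alpha+D)}$ (Stone, 1982; Caponnetto & De Vito, 2007).

**Corollary 2.** *Suppose (A3) holds with $\kappa=0$. If $s\le\alpha<s+\frac12$, then ASGD$(T^{-2s/(2\alpha+D)})$ on a sufficiently wide network attains this rate uniformly over a ball of $H^\alpha$. If $\alpha>s+\frac12$, no sequence of schedules attains it.*

### 3.3 Supports without Regularity

**Theorem 2.** *Suppose (A1) and (A2) hold. There is a continuous quadratic form $Q$ on $H^{s+1}$, not identically zero on $C^\infty$, with the following property. If $g_\rho\in H^{s+1}$ and $Q(g_\rho)\ne0$, then the source condition fails for $r\ge\frac12+\frac1{4s}$, and*
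$$\limsup_{T\to\infty}T^{\frac{2s+1}{2s+1+D}}\,\mathcal R_T>0.$$

The set $\{Q\ne0\}$ is open and dense in both $H^{s+1}$ and $C^\infty$. Hence no continuous density supported in a hemisphere gives generic smooth targets a better rate than the table.

## 4 Single-Layer and Two-Layer Learning

We now mark the trained layers by $a$, $b$ or $ab$.

**Theorem 3.** *Suppose (A3) holds with $\kappa=0$.*

1. *There is a $C^\infty$ target for which, under (A1),*
$$\mathcal R_T^{b}\lesssim T^{-\frac{2d}{3d-1}},\qquad\mathcal R_T^{a}\lesssim T^{-\frac{d+3}{2d+2}},\qquad\mathcal R_T^{ab}\asymp T^{-\frac{d+1}{2d}}.$$
2. *Each of $\Sigma_a$ and $\Sigma_b$ has an eigenfunction that violates the source condition for $\Sigma_{ab}$ at every $r\ge\frac12+\frac1{2d}$.*

For every $d\ge2$, the last rate in part 1 is polynomially slower than the other two. Part 2 concerns targets built from eigenfunctions, as in the experiments of Nitanda & Suzuki. On the full circle the three operators share their eigenfunctions. On a domain with boundary, the conclusion of those experiments fails for some such targets.

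## 5 Conclusion

We determined the source exponent and the exact rate of stochastic gradient descent for generic smooth targets on Lipschitz domains. The rate depends on the dimension, the trained layers, and the behavior of the density at the boundary. Further smoothness of the target does not change it. Our results take the width large for each $T$ and do not track the dependence of constants on $d$. They do not cover feature learning, momentum, or schedules chosen from the data.

# Appendix

## A Key Results and Proofs of Theorems 1 and 2

We state five propositions and deduce the first two theorems. The propositions are proved in Appendices B–F. Assumption (A2) holds throughout.

### A.1 The Kernels and Their Spectra

Let $\mu_1\ge\mu_2\ge\cdots>0$ be the positive eigenvalues of $\Sigma$, with eigenfunctions $e_i\in\mathcal H_{\mathcal X}$ orthonormal in $L_2(\rho_X)$. The functions $\sqrt{\mu_i}\,e_i$ form an orthonormal basis of $\mathcal H_{\mathcal X}$.

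**Lemma A.**

1. *$k(u,v)=A(u,v)+|u-v|^mB(u,v)$, where $A,B$ are real analytic on $U\times U$ and $B(u,u)\ne0$.*
2. *$\mathcal H=H^s$ with equivalent norms, $\Sigma:L_2(\rho_X)\to H^{2s}$ is bounded, and $\mu_i\asymp i^{-\beta}$.*

*Proof.* In stereographic coordinates,
$$\sin(\theta/2)=|u-v|\,(1+|u|^2)^{-1/2}(1+|v|^2)^{-1/2}<1.$$
So $\theta$ is $|u-v|$ times a positive analytic function. Also $\sin\theta-\theta\cos\theta$ is $\theta^3$ times an entire function of $\theta^2$ with value $1/3$ at zero. Part 1 follows.

We use the known eigenvalues of $k$ on spherical harmonics of degree $l$. They are $O((1+l)^{-2s})$ for all $l$, and $\asymp(1+l)^{-2s}$ for even $l$ (Bach, 2017, Appendix D; Bietti & Mairal, 2019; Nitanda & Suzuki, 2021, Appendix E). Hence the RKHS on the sphere embeds in $H^s(\mathbb S^{d-1})$ and contains its even functions. Every element of $H^s(\mathbb B)$ has an even extension of comparable norm, so $\mathcal H=H^s$.

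The eigenvalue bound and the boundedness of $p$ give the claim on $\Sigma$. Finally, the $\sqrt{\mu_i}$ are the singular values of $\mathcal H\to L_2(\rho_X)$. On a ball, the singular values of $H^s\to L_2$ are $\asymp i^{-s/D}$ (Edmunds & Triebel, 1996, Chapter 3). By (A2) we may compare with $\mathbb B$ from above and with a small ball from below. ∎

For $g\in\mathcal H$ put $g_i=\langle g,e_i\rangle_\rho$. The source condition says that $\sum_ig_i^2\mu_i^{-2r}<\infty$. Define
$$\Lambda_g(\mu)=\sum_{\mu_i\le\mu}g_i^2,\qquad\Delta_g(\lambda)=\sum_i\frac{g_i^2}{\mu_i}\frac{\lambda}{\mu_i+\lambda},\qquad n(\mu)=\#\{i:\mu_i\ge\mu\}.$$
Optimizing coordinate by coordinate gives
$$\Delta_g(\lambda)=\min_{\psi\in L_2(\rho_X)}\big\{\|\Pi g-\Sigma\psi\|^2+\lambda\|\psi\|_\rho^2\big\}=\max_{f\in\mathcal H_{\mathcal X}}\big\{2\langle g,f\rangle-\|f\|^2-\lambda^{-1}\|f\|_\rho^2\big\}.\tag{1}$$

### A.2 Reference Stochastic Gradient Descent

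The reference iteration is
$$f_0=0,\qquad f_{t+1}=(1-\eta_t\lambda_t)f_t-\eta_t(f_t(x_t)-y_t)K_{x_t},\qquad\bar f=\sum_t\alpha_tf_t.\tag{2}$$

**Proposition A.** *Fix $T$. Almost surely over the initialization, $\sup_{\mathcal X}|g_{\overline\Theta}-\bar f|\to0$ as $M\to\infty$, uniformly over schedules and data sequences.*

The iterates (2) are bounded in terms of $T$. Therefore $\mathcal R_T=\inf_{\text{schedules}}\mathbb E\|\bar f-g_\rho\|_\rho^2$.

**Proposition B.** *Let $g=g_\rho\in\mathcal H$. If $1/(\eta T)\le\lambda\le1$, then ASGD$(\lambda)$ satisfies*
$$\mathbb E\|\bar f-g\|_\rho^2\lesssim\lambda\Delta_g(\lambda)+(1+\|g\|^2)\lambda^{-1/\beta}/T.\tag{3}$$
*Under (A1), every schedule and every $\mu\in(0,2]$ satisfy*
$$\mathbb E\|\bar f-g\|_\rho^2\ge\tfrac14\min\{\Lambda_g(\mu),\ v_0\,n(\mu)/T\}.\tag{4}$$

### A.3 The Boundary Form

Let $V$ be a smooth vector field compactly supported in the interior of $\mathbb B$, with flow $\Phi_t$. Write
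$$Vf=V\cdot\nabla f,\qquad\Pi_t=\Pi_{\Phi_t\mathcal X},\qquad[g]=\|g\|_s^{1/2}\|g\|_{s+1}^{1/2}.$$

**Proposition C.** *There is a bounded self-adjoint operator $G$ on $\mathcal H$ such that the quadratic form*
$$Q_V(g)=\langle\Pi g,G\Pi g\rangle-2\langle\Pi g,Vg\rangle$$
*has the following properties for $f,g\in H^{s+1}$.*

1. *$\langle Vf,g\rangle+\langle f,Vg\rangle=\langle f,Gg\rangle$, and $|Q_V(g)|\lesssim[g]^2$.*
2. *$\|\Pi g\|^2-\|\Pi_tg\|^2=tQ_V(g)+o(t)$ as $t\to0$. The left side is at most $Ct[g]^2$ for $0\le t\le1$.*
3. *If $\mathcal X\not\subset\Phi_t\mathcal X$ for some $t>0$, then $Q_V$ is not identically zero on $C^\infty$.*

**Proposition D.** *Suppose (A3) holds, and let $\nu=1/(2s+\kappa)$. Then part 1 of Theorem 1 holds. Moreover, for $g\in H^{s+1}$ and small $\lambda$,*
$$\Delta_g(\lambda)\le C[g]^2\lambda^\nu,\tag{5}$$
*uniformly in $g$. As $\lambda\to0$, we have $\Delta_g(\lambda)\asymp\lambda^\nu$ if $g\notin\mathcal N$, and $\Delta_g(\lambda)=o(\lambda^\nu)$ if $g\in\mathcal N$.*

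**Proposition E.** *If $g\in H^{s+1}$ and $\Lambda_g(\mu)=o(\mu^{1+1/(2s)})$, then $Q_V(g)=0$ for every $V$.*

### A.4 Convergence Rates for Neural Networks

*Proof of Theorem 1.* Write $g=g_\rho$. Note that $2r_*=1+\nu$ and $0<\nu\le1/2$. Put $\lambda_T=T^{-\beta/(2r_*\beta+1)}$, so that
$$\lambda_T^{1+\nu}=\lambda_T^{-1/\beta}/T=T^{-\zeta}.$$
Inequalities (3) and (5) give the upper bound. If $g\in\mathcal N$, taking $\lambda=L\lambda_T$ gives $\limsup T^\zeta\mathcal R_T\lesssim L^{-1/\beta}$ for every $L>0$. This proves part 3.

Now let $g\notin\mathcal N$. Comparing terms gives $\Lambda_g(\mu)\le2\mu\Delta_g(\mu)$. For $0<\epsilon<1$, split the series for $\Delta_g(\epsilon\mu)$ into the ranges $\mu_i\le\epsilon^2\mu$, $\mu_i>\mu$, and the rest. This gives
$$\Delta_g(\epsilon\mu)\le2\Delta_g(\epsilon^2\mu)+2\epsilon\Delta_g(\mu)+\frac{\Lambda_g(\mu)}{\epsilon^2\mu}.\tag{6}$$
The left side is at least $c\epsilon^\nu\mu^\nu$. The first two terms on the right sum to at most $C(\epsilon^{2\nu}+\epsilon)\mu^\nu$. Fixing a small $\epsilon$ yields
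$$\Lambda_g(\mu)\asymp\mu^{2r_*}.$$
Dyadic summation now gives the source condition for $r<r_*$. For $r\ge r_*$, the source condition would imply $\Lambda_g(\mu)=o(\mu^{2r_*})$, so it fails. Finally, (4) with $\mu=\lambda_T$ and $n(\mu)\asymp\mu^{-1/\beta}$ gives the lower bound. ∎

*Proof of Theorem 2.* Choose $V(u)=-u$ on a centered ball containing $\mathcal X$, and let $Q=Q_V$. Then $\Phi_1\mathcal X=e^{-1}\mathcal X$ does not contain $\mathcal X$. By Proposition C, $Q$ is nonzero on $C^\infty$.

Put $r=\frac12+\frac1{4s}$. If $Q(g_\rho)\ne0$, Proposition E gives $\Lambda_{g_\rho}(\mu)\ge c\mu^{2r}$ along a sequence $\mu\to0$. So the source condition fails at $r$ and above. Applying (4) with $T=\lceil\mu^{-2r-1/\beta}\rceil$ along this sequence gives the lower bound. ∎

## B Proof of Proposition A

We adapt the linearization argument of Nitanda & Suzuki to the exact ReLU. Let $\delta_t$ be $\sqrt M$ times the largest displacement of a neuron $(a_j,b_j,c_j)$ at time $t$.

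Each neuron is uniformly Lipschitz in its parameters within distance $1$ of its initial value. So while $\delta_t\le\sqrt M$, we have $\|g_{\Theta^{(t)}}\|_\infty\le C\delta_t$ and $\delta_{t+1}\le\delta_t+C(1+\delta_t)$. Hence $\delta_t\le C_T$ for all $t\le T$ once $M\ge C_T^2$. The same displacement bound holds for $\overline\Theta$.

Call neuron $j$ *unstable at $x$* if $|b_j^{(0)\top}x|\le2C_T/\sqrt M$. Slabs form a VC class, so the fraction of unstable neurons tends to zero uniformly in $x$, almost surely. Similarly, the uniform law of large numbers gives $\nabla g_{\Theta^{(0)}}(x)^\top\nabla g_{\Theta^{(0)}}(x')\to k(x,x')$ uniformly.

For a stable neuron, the gradient of $a\sigma(b^\top x+\gamma c)$ changes by $O(M^{-1/2})$, and its linearization error is $O(M^{-1})$. For an unstable neuron these quantities are $O(1)$ and $O(M^{-1/2})$. Let $h_\Theta$ be the linearization of $g_\Theta$ at $\Theta^{(0)}$. Summing over neurons, for all $\Theta$ obeying the displacement bound,
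$$\|g_\Theta-h_\Theta\|_\infty=o(1),\qquad\sup_{x,x'}\big|\nabla g_{\Theta^{(0)}}(x)^\top\nabla g_\Theta(x')-k(x,x')\big|=o(1).$$
Thus $h_{\Theta^{(t)}}$ satisfies (2) up to a uniform $o(1)$ error per step. Induction over the $T$ steps gives $h_{\Theta^{(t)}}-f_t\to0$ uniformly. Since $h_{\overline\Theta}=\sum_t\alpha_th_{\Theta^{(t)}}$, the claim follows. ∎

## C Proof of Proposition B

Taking expectations in (2) gives $\mathbb Ef_t=\varphi_t(\Sigma)\Pi g$, where
$$\varphi_0=0,\qquad\varphi_{t+1}(\mu)=(1-\eta_t\lambda_t-\eta_t\mu)\varphi_t(\mu)+\eta_t\mu.$$
By induction $0\le\varphi_t\le1$ on $[0,2]$. Moreover,
$$\varphi_{t+1}'=(1-\eta_t\lambda_t-\eta_t\mu)\varphi_t'+\eta_t(1-\varphi_t)\ge0.$$
So $\varphi=\sum_t\alpha_t\varphi_t$ is nondecreasing on $[0,2]$, with values in $[0,1]$.

**The lower bound.** We can write $\bar f=\sum_{t<T}y_tW_t$, where each $W_t\in\mathcal H$ depends only on the inputs. The formula for the mean, applied to the labels $e_i(x_t)$, gives
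$$\varphi(\mu_i)=\mathbb E\sum_te_i(x_t)\langle W_t,e_i\rangle_\rho.$$
By Cauchy–Schwarz, $\varphi(\mu_i)^2\le T\,\mathbb E\sum_t\langle W_t,e_i\rangle_\rho^2$. Conditioning on the inputs and using (A1), we obtain
$$\mathbb E\|\bar f-g\|_\rho^2\ge\sum_i\Big\{(1-\varphi(\mu_i))^2g_i^2+\frac{v_0}T\varphi(\mu_i)^2\Big\}.$$
If $\varphi(\mu)\le1/2$, the first terms sum to at least $\Lambda_g(\mu)/4$. Otherwise the second terms sum to at least $v_0n(\mu)/(4T)$. This proves (4).

**The upper bound.** This is a standard computation (compare Dieuleveut & Bach, 2016). We include it because the source norm is infinite at $r_*$. For ASGD$(\lambda)$, summing a geometric series gives
$$1-\varphi(\mu)\le\frac{\lambda+1/(\eta T)}{\mu+\lambda}\le\frac{2\lambda}{\mu+\lambda}.$$
So the squared bias is at most $4\lambda\Delta_g(\lambda)$.

The fluctuation $z_t=f_t-\mathbb Ef_t$ satisfies $z_{t+1}=(I-\eta(\Sigma+\lambda))z_t+\eta\xi_t$. Here $\xi_t$ is the martingale difference obtained by conditionally centering $(y_t-f_t(x_t))K_{x_t}$. Put $C_0=(1+\sqrt2\|g\|)^2$. Since $\|\mathbb Ef_t\|\le\|g\|$, and $z_t$ is centered and independent of $(x_t,y_t)$,
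$$\operatorname{Cov}(\xi_t)\preceq\big(C_0+\sup_x\mathbb Ez_t(x)^2\big)\Sigma.$$
Suppose that $\operatorname{Cov}(z_t)\preceq2C_0\eta I$, which holds at $t=0$. Then $\mathbb Ez_t(x)^2\le4C_0\eta\le C_0$, so $\operatorname{Cov}(\xi_t)\preceq2C_0\Sigma$. Consequently
$$\operatorname{Cov}(z_{t+1})\preceq2C_0\eta\big\{(I-\eta(\Sigma+\lambda))^2+\eta\Sigma\big\}\preceq2C_0\eta I.$$
Both covariance bounds therefore hold for all $t$.

The average of the $z_t$ is $(T+1)^{-1}\sum_{t<T}P_t\xi_t$, where $P_t$ is a function of $\Sigma$ with $0\preceq P_t\preceq(\Sigma+\lambda)^{-1}$. Its mean squared $L_2(\rho_X)$ norm is at most
$$\frac{2C_0}T\sum_i\frac{\mu_i^2}{(\mu_i+\lambda)^2}\lesssim\frac{C_0\lambda^{-1/\beta}}T.$$
This proves (3). ∎

## D Proof of Proposition C

Each $w\in\mathcal H$ defines a distribution on $\mathbb R^D$ by $\omega_w(f)=\langle w,f|_{\mathbb B}\rangle$. By Lemma A and duality,
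$$\|\omega_w\|_{H^{-s}(\mathbb R^D)}\asymp\|w\|.\tag{7}$$
We have $\omega_{K_u}=\delta_u$. If $w\in\mathcal H_E$, then $\omega_w$ is supported in $\overline E$.

**A class of bounded kernels.** Let $\mathcal K$ consist of finite sums of kernels $B(u,v)R(u-v)$ of the following kind. The factor $B$ is smooth near $\mathbb B\times\mathbb B$. The factor $R$ is either $1$, or positively homogeneous of degree $m$ and smooth away from zero. By Lemma A, $k\in\mathcal K$.

We claim that every $q\in\mathcal K$ has the form $q(u,v)=\langle K_u,G_qK_v\rangle$ for a bounded operator $G_q$. Multiply $B$ and $R$ by smooth compactly supported cutoffs, without changing $q$ on $\mathbb B\times\mathbb B$. A dyadic decomposition of $R$ around zero gives
$$|\widehat R(\xi)|\lesssim(1+|\xi|)^{-D-m}=(1+|\xi|)^{-2s}.$$
Hence $R(u-v)$ defines a bounded bilinear form on $H^{-s}(\mathbb R^D)$. Write $B$ as the Fourier integral of the functions $e^{i\xi\cdot u}e^{i\xi'\cdot v}$. Multiplication by $e^{i\xi\cdot u}$ has norm $O((1+|\xi|)^s)$ on $H^{-s}$, and $\widehat B$ decays rapidly. So $q$ defines a bounded form on $H^{-s}$, with norm controlled by finitely many derivatives of $B$. Applying (7) to finite combinations of the $K_u$ proves the claim.

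The class $\mathcal K$ is closed under $L=V(u)\cdot\nabla_u+V(v)\cdot\nabla_v$. To see this, write $V_j(u)-V_j(v)=\sum_lW_{jl}(u,v)(u_l-v_l)$ with $W_{jl}$ smooth. Then
$$L(BR)=(LB)R+\sum_{j,l}BW_{jl}\,(z_l\partial_jR)\big|_{z=u-v},$$
and $z_l\partial_jR$ is again homogeneous of degree $m$, or zero.

**The flow acts smoothly on the metric.** Let $S_tf=f\circ\Phi_t$. This is a strongly continuous group on each $H^\alpha$, and $S_t^*K_u=K_{\Phi_tu}$ in $\mathcal H$. For $g\in H^{s+1}$, the curve $S_tg$ is $C^1$ in $\mathcal H$, with derivative $S_tVg=VS_tg$.

The operator $S_tS_t^*$ has kernel $k(\Phi_tu,\Phi_tv)$. Put $G=G_{Lk}$, which is self-adjoint because $Lk$ is symmetric. Taylor's formula for the kernel gives
$$S_tS_t^*=I+tG+\int_0^t(t-\tau)S_\tau G_{L^2k}S_\tau^*\,d\tau=I+tG+O(t^2)\tag{8}$$
in operator norm, where the integral is taken weakly.

**Part 1.** Differentiate $\langle S_{-t}f,S_{-t}g\rangle=\langle f,(S_tS_t^*)^{-1}g\rangle$ at $t=0$. The bound on $Q_V$ follows from its definition.

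**Part 2.** Since $S_t^*\mathcal H_{\mathcal X}=\mathcal H_{\Phi_t\mathcal X}$,
$$\|\Pi_tg\|^2=\max_{w\in\mathcal H_{\mathcal X}}\big\{2\langle w,S_tg\rangle-\langle w,S_tS_t^*w\rangle\big\}=\langle\Pi S_tg,A_t^{-1}\Pi S_tg\rangle,\tag{9}$$
where $A_t=\Pi S_tS_t^*|_{\mathcal H_{\mathcal X}}$. Inserting (8) and $S_tg=g+tVg+o(t)$ gives the expansion. Choosing $w=\Pi g$ gives $\|\Pi_tg\|^2\ge\|\Pi g\|^2-Ct[g]^2$.

**Part 3.** Suppose $Q_V$ vanishes on $C^\infty$. For smooth $g$, each $S_\tau g$ is smooth, so
$$\frac d{d\tau}\|\Pi S_\tau g\|^2=2\langle\Pi S_\tau g,VS_\tau g\rangle=\langle\Pi S_\tau g,G\Pi S_\tau g\rangle\ge-\|G\|\,\|\Pi S_\tau g\|^2.$$
Hence $\Pi g\ne0$ implies $\Pi S_tg\ne0$. Now take a smooth $g$ that vanishes on $\Phi_t\mathcal X$ but not on $\mathcal X$. Then $\Pi g\ne0$, while $S_tg$ vanishes on $\mathcal X$, so $\Pi S_tg=0$. This is a contradiction. ∎

## E Proof of Proposition D

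**Inward flows.** Cover $\partial\Omega$ by finitely many Lipschitz charts, with inward axis directions $v_j$. Add an interior chart with $v_0=0$. Take a subordinate smooth partition of unity $(\chi_j)$ near $\mathcal X$, and let $V=\sum_j\chi_jv_j$. There is $\epsilon>0$ such that
$$u+t(V(u)+z)\in\Omega\qquad(u\in\mathcal X,\ |z|\le\epsilon,\ 0<t\le\epsilon).$$
Indeed, this displacement is a succession of the moves $t\chi_j(u)(v_j+z)$. Each move lies in the interior cone of its chart, or takes place well inside $\Omega$.

Let $V^{(j)}$ be $V$ plus $\epsilon/2$ times the $j$-th coordinate vector, where the added term is cut off away from $\mathcal X$. For each of the fields $V,V^{(1)},\dots,V^{(D)}$ and all small $t>0$,
$$\Omega_{Ct}\subset\Phi_t\mathcal X\subset\Omega_{ct}.\tag{10}$$
The first inclusion holds because the field is bounded. The second holds because the flow agrees with its linearization in $t$ up to $O(t^2)$.

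In particular $\Phi_t\mathcal X\subset\mathcal X$ for all $t\ge0$. Proposition C now gives, for each of these fields,
$$\|\Pi g-\Pi_tg\|^2=\|\Pi g\|^2-\|\Pi_tg\|^2=tQ_V(g)+o(t).\tag{11}$$
Thus each of the forms is nonnegative, and by (10) its zero set is $\mathcal N$. The zero set of a continuous nonnegative quadratic form is a closed subspace. By part 3 of Proposition C, it does not contain $C^\infty$. This proves part 1 of Theorem 1.

**The lower bound on $\Delta_g$.** Let $f=\Pi g-\Pi_tg\in\mathcal H_{\mathcal X}$. Then $f$ vanishes on $\Phi_t\mathcal X$, and $\langle g,f\rangle=\|f\|^2$.

Fix an integer $N\ge s$. For $u\in\mathcal X$ and $j\ge1$ we have $f(\Phi_{jt}u)=0$. Therefore $f=(I-S_t)^Nf$ on $\mathcal X$. The operator $(I-S_t)^N$ has norm $O(1)$ on $L_2$. It has norm $O(t^N)$ from $H^N$ to $L_2$, because
$$(S_t-I)^N=\int_{[0,t]^N}S_{\tau_1+\dots+\tau_N}V^N\,d\tau.$$
Interpolation gives $\|f\|_{L_2(\Omega)}\lesssim t^s\|f\|$. By (10), $p\lesssim t^\kappa$ on the part of $\Omega$ where $f\ne0$. Hence
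$$\|f\|_\rho^2\le C_1t^{2s+\kappa}\|f\|^2.$$
Choose $t$ so that $C_1t^{2s+\kappa}=\lambda$, and use $f/2$ in the maximum in (1). This gives $\Delta_g(\lambda)\ge\|f\|^2/2$. By (11), $\Delta_g(\lambda)\gtrsim\lambda^\nu$ whenever $g\notin\mathcal N$.

**A gain of half a derivative.** Let $\omega=\omega_{\Pi g}$. Norms of distributions below are Sobolev norms on $\mathbb R^D$. The symmetric bilinear form of $Q_V$ is
$$Q_V(g,f)=\langle\Pi g,G\Pi f\rangle-\langle\Pi g,Vf\rangle-\langle\Pi f,Vg\rangle.$$
By Cauchy–Schwarz, $|Q_V(g,f)|\le Q_V(g)^{1/2}Q_V(f)^{1/2}\lesssim[g][f]$. Hence
$$|\omega(Vf)|\lesssim[g][f]+\|g\|_{s+1}\|f\|_s.$$
The same holds for $V^{(j)}$. Subtracting gives, for all $f\in H^{s+1}(\mathbb R^D)$,
$$|\omega(\partial_jf)|\lesssim[g][f]+\|g\|_{s+1}\|f\|_s.\tag{12}$$
If $g\in\mathcal N$, the term $[g][f]$ is absent.

For $l\ge0$, let $\omega_l$ be the part of $\omega$ with frequencies $2^l\le|\xi|<2^{l+1}$. Testing (12) on functions with these frequencies gives
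$$\|\omega_l\|_{-s}\lesssim2^{-l/2}[g]+2^{-l}\|g\|_{s+1}.$$
We also have $\|\omega_l\|_{-s}\lesssim\|g\|_s$, and $\min\{2^{-l}\|g\|_{s+1},\|g\|_s\}\le2^{-l/2}[g]$. So $\|\omega_l\|_{-s}\lesssim2^{-l/2}[g]$. Summing over $l$ and adding the frequencies $|\xi|<1$,
$$J(h):=\int\min\{1,h^2(1+|\xi|)^2\}\,\frac{|\widehat\omega(\xi)|^2}{(1+|\xi|)^{2s}}\,d\xi\lesssim h[g]^2.\tag{13}$$
If $g\in\mathcal N$, then $\|\omega_l\|_{-s}=O(2^{-l})$, so $J(h)=O(h^2\log(1/h))=o(h)$.

**The upper bound on $\Delta_g$.** By (10), $\omega^h=\omega_{\Pi_hg}$ is supported in $\Omega_{ch}$. Let $\chi_h$ be a standard mollifier of radius $ch/2$. Then $\psi=\omega^h*\chi_h$ is smooth and supported in $\Omega_{ch/2}$. The mollifier satisfies
$$|1-\widehat\chi_h(\xi)|\lesssim\min\{1,h|\xi|\},\qquad|\widehat\chi_h(\xi)|\lesssim(1+h|\xi|)^{-s}.$$
Write $\omega^h=\omega+(\omega^h-\omega)$. Using (7) and $s\ge1$, we get
$$\|\omega-\psi\|_{-s}^2+h^{2s}\|\psi\|_{L_2}^2\lesssim J(h)+\|\Pi g-\Pi_hg\|^2.$$
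The distribution of $\Sigma(\psi/p)$ is $\psi$, and $\|\psi/p\|_\rho^2\lesssim h^{-\kappa}\|\psi\|_{L_2}^2$. Using $\psi/p$ in the minimum in (1), we conclude that
$$\Delta_g(h^{2s+\kappa})\lesssim J(h)+\|\Pi g-\Pi_hg\|^2.$$
By (13) and part 2 of Proposition C, the right side is at most $Ch[g]^2$. It is $o(h)$ if $g\in\mathcal N$. ∎

## F Proof of Proposition E

Put $\nu=1/(2s)$ and $w_\mu=\sum_{\mu_i>\mu}g_ie_i$. By Lemma A, finite sums satisfy
$$\Big\|\sum c_ie_i\Big\|_s^2\lesssim\sum c_i^2\mu_i^{-1},\qquad\Big\|\sum c_ie_i\Big\|_{2s}^2\lesssim\sum c_i^2\mu_i^{-2}.$$
Since $s<s+1\le2s$, interpolation gives $\|\sum c_ie_i\|_{s+1}^2\lesssim\sum c_i^2\mu_i^{-1-2\nu}$. The hypothesis $\Lambda_g(\mu)=o(\mu^{1+\nu})$ and dyadic summation then give
$$\|w_\mu\|_{s+1}^2=O(\mu^{-\nu}),\qquad\|\Pi g-w_\mu\|^2=o(\mu^\nu).\tag{14}$$

Write $w_\mu=\Sigma\psi_\mu$, so that $\langle w_\mu,f\rangle=\langle\psi_\mu,f\rangle_\rho$ for $f\in\mathcal H$. The function $g-\Pi g\in H^1$ vanishes on $\mathcal X$, so its gradient vanishes almost everywhere on $\mathcal X$. Also $w_{\mu'}\to\Pi g$ in $H^1$ as $\mu'\to0$. Since $p$ is bounded, $Vw_{\mu'}\to Vg$ in $L_2(\rho_X)$. Using part 1 of Proposition C twice,
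$$\begin{aligned}\langle w_\mu,Vg\rangle&=\lim_{\mu'\to0}\langle w_\mu,Vw_{\mu'}\rangle=\langle w_\mu,G\Pi g\rangle-\langle Vw_\mu,\Pi g\rangle\\&=\langle w_\mu,G\Pi g\rangle-\tfrac12\langle w_\mu,Gw_\mu\rangle-\langle Vw_\mu,\Pi g-w_\mu\rangle.\end{aligned}$$
By (14), the last term tends to zero as $\mu\to0$. In the limit, $\langle\Pi g,Vg\rangle=\frac12\langle\Pi g,G\Pi g\rangle$, which says that $Q_V(g)=0$. ∎

## G Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Let $\mathcal H^a$ be the RKHS of $k_a$, and let $\mathcal N$ be the exceptional subspace for $k_{ab}$. By Lemma A, $\mathcal H^a=H^{d/2+1}$. This is exactly the space in which $\mathcal N$ is closed and proper.

Membership in $\mathcal N$ depends only on the values on $\mathcal X$. Every element of $\mathcal H^a$ agrees on $\mathcal X$ with an element of $\mathcal H^a_{\mathcal X}$. Therefore
$$\mathcal N\text{ contains no set whose span is dense in }\mathcal H^a_{\mathcal X}.\tag{15}$$

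Let $\psi$ range over $C_c^\infty(\Omega)$. The functions $\Sigma_a(\psi/p)$ are dense in $\mathcal H^a_{\mathcal X}$, since a function orthogonal to all of them vanishes on $\Omega$. By (15), we can choose $\psi$ with $\Sigma_a(\psi/p)\notin\mathcal N$. On the other hand, $\Sigma_{ab}(\psi/p)$ has $\Delta(\lambda)=O(\lambda)$ for the kernel $k_{ab}$ by (1). It therefore lies in $\mathcal N$, by Proposition D. Since $\mathcal N$ is a subspace,
$$g=\Sigma_b(\psi/p)=\Sigma_{ab}(\psi/p)-\Sigma_a(\psi/p)\notin\mathcal N.$$

The function $g$ is $C^\infty$, because it is the image of a smooth function under a bounded multiplier on spherical harmonics. Rescale it and take it as the target. Theorem 1 gives the claims on $\mathcal R_T^{ab}$ and $\mathcal R_T^a$. For the kernel $k_b$ we have $\Delta_g(\lambda)=O(\lambda)$. So (3), with $\beta=d/(d-1)$ and $\lambda=T^{-\beta/(2\beta+1)}$, gives the claim on $\mathcal R_T^b$.

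For part 2, the eigenfunctions of $\Sigma_a$ span a dense subspace of $\mathcal H^a_{\mathcal X}$. By (15), one of them lies outside $\mathcal N$. By Lemma A, the expansion of $g=\Sigma_b(\psi/p)$ in eigenfunctions of $\Sigma_b$ converges in $H^d\subset H^{d/2+1}$. So one of these also lies outside $\mathcal N$. The statement on source conditions in Theorem 1, whose proof does not use the labels, applies to both. ∎

*Proof of Corollary 1.* (i) Let $g_{w,c}(x)=\tanh(w^\top x+c)$, and let $V$ be the inward field of Appendix E. The function $(w,c)\mapsto Q_V(g_{w,c})$ is real analytic. Suppose it is identically zero. Then $\mathcal N$ contains every $g_{w,c}$, and hence all their derivatives in $w$ at $w=0$. No derivative of $\tanh$ vanishes identically, so $\mathcal N$ contains all polynomials in $x$. These are dense in $H^{s+1}$, which contradicts Theorem 1. The zero set therefore has measure zero.

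(ii) Let $F(\varrho)=\|\Pi_{\{|u|\le\varrho\}}g\|^2$, which does not depend on the choice of $\mathbb B$. Take $V(u)=-u$ near the cap. It satisfies (10), so $g\in\mathcal N$ if and only if $Q_V(g)=\varrho F'(\varrho)$ is zero.

In (9), $\Pi S_tg=\Pi[g(e^{-t}\cdot)]$ for small $t$, and $A_t$ is the compression of the operator with kernel
$$A(e^{-t}u,e^{-t}v)+e^{-mt}|u-v|^mB(e^{-t}u,e^{-t}v).$$
By Lemma A and the norm bound in Appendix D, both extend holomorphically to small complex $t$. Hence $F$ is real analytic on $(0,1)$. It remains to show that $F$ is not constant.

If $F$ were constant, the nested projections of $g$ would all equal one function $w$. Then $w=g$ near zero, and $\omega_w$ is supported at $\{0\}$. Also $w$ is the image of $\omega_w$ under the operator with kernel $k$. Since $m$ is odd and $B(u,u)\ne0$, this operator is an elliptic pseudodifferential operator of order $-2s$. Such operators preserve singular supports (Taylor, 1996, Chapter 7). So $\omega_w$ is smooth near zero, and hence $\omega_w=0$. Then $g$ vanishes near zero, and by analyticity everywhere. This is a contradiction. ∎

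*Proof of Corollary 2.* Let $\alpha=s+\vartheta$ with $0\le\vartheta<1/2$, and put $h=\lambda^{1/(2s)}$. Extend $g$ to $H^\alpha(\mathbb R^D)$. Split it into dyadic frequency pieces $g^{(l)}$ with $2^l\le1/h$, and a remainder $g^>$. Then
$$[g^{(l)}]\lesssim2^{l(1/2-\vartheta)}\|g\|_\alpha,\qquad\|g^>\|_s\lesssim h^\vartheta\|g\|_\alpha.$$
The map $g\mapsto\Delta_g(\lambda)^{1/2}$ is a seminorm bounded by $\|g\|$. By (5),
$$\Delta_g(\lambda)^{1/2}\lesssim\Big(h^{1/2}\sum_{2^l\le1/h}2^{l(1/2-\vartheta)}+h^\vartheta\Big)\|g\|_\alpha\lesssim h^\vartheta\|g\|_\alpha.$$
Thus $\lambda\Delta_g(\lambda)\lesssim\lambda^{\alpha/s}\|g\|_\alpha^2$, and (3) gives the minimax rate.

If $\alpha>s+1/2$, the ball contains a small multiple of a smooth function outside $\mathcal N$. With labels $\pm1$, Theorem 1 gives this target the exponent $(2s+1)/(2s+1+D)$. This is smaller than $2\alpha/(2\alpha+D)$. ∎

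## H Application to Full-Batch Methods

Reusing the data does not remove the obstruction. Let $\widehat\Sigma=T^{-1}\sum_tK_{x_t}\otimes K_{x_t}$, and consider
$$\hat f=\chi(\widehat\Sigma)\,\frac1T\sum_ty_tK_{x_t},$$
where $\chi$ is deterministic and $\varphi(\mu)=\mu\chi(\mu)$ is nondecreasing on $[0,2]$ with values in $[0,1]$. This class contains kernel ridge regression. By Appendix C, it also contains full-batch kernel gradient descent with any schedule and any number of steps.

**Proposition F.** *Suppose (A1)–(A3) hold and $g=g_\rho\in H^{s+1}\setminus\mathcal N$. Then $\mathbb E\|\hat f-g\|_\rho^2\gtrsim T^{-\zeta}$ for large $T$, uniformly over $\chi$.*

*Proof.* Let $\lambda_0=C\log T/T$ with $C$ large. By the operator Bernstein inequality (see Rudi & Rosasco, 2017), with probability at least $1/2$,
$$\tfrac12(\Sigma+\lambda_0)\preceq\widehat\Sigma+\lambda_0\preceq2(\Sigma+\lambda_0)\quad\text{on }\mathcal H_{\mathcal X}.$$
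Condition on such inputs. Put $\mu=T^{-\beta/(2r_*\beta+1)}$, so that $\lambda_0=o(\mu^{2r_*})$ and $\mu^{2r_*}=T^{-\zeta}$.

Since $\Delta_g(\lambda)=\lambda\langle\Pi g,(\Sigma+\lambda)^{-1}\Pi g\rangle$, its analogue for $\widehat\Sigma$ is within a factor $2$ of it for $\lambda\ge\lambda_0$. The argument after (6) therefore gives
$$\big\langle\Pi g,\widehat\Sigma\,\mathbf 1\{\widehat\Sigma\le\mu\}\Pi g\big\rangle\gtrsim\mu^{2r_*}.$$

If $\varphi(\mu)\le1/2$, the conditional bias $f=(I-\varphi(\widehat\Sigma))\Pi g$ satisfies
$$\|f\|_\rho^2\ge\tfrac12\langle f,\widehat\Sigma f\rangle-\lambda_0\|g\|^2\gtrsim T^{-\zeta}.$$

If $\varphi(\mu)>1/2$, we use that the conditional covariance of $\hat f$ is at least $(v_0/T)\chi(\widehat\Sigma)^2\widehat\Sigma$. At least $n(3\mu)$ eigenvalues $\hat\mu_i$ of $\widehat\Sigma$ exceed $\mu$. Their unit eigenvectors in $\mathcal H$ have squared $L_2(\rho_X)$ norm at least $\hat\mu_i/4$. So the conditional variance is at least $v_0n(3\mu)/(16T)\gtrsim T^{-\zeta}$. ∎
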